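# Random-matrix statistics of resonances in a weakly disordered quantum dot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the random matrix description of resonances becomes exact for a large diffusive sample with nearest-neighbour hopping. The model is the Anderson Hamiltonian on a torus of side $L$ in dimension $d\ge2$, with independent Gaussian site energies of variance $L^{-\alpha}$, $0<\alpha<1$, opened by finitely many well separated point contacts. At each fixed energy inside the band, even integers excepted, the rescaled resonances converge in law to those of the Gaussian orthogonal ensemble. If a magnetic flux breaks time-reversal invariance, they converge to the determinantal process of Fyodorov and Khoruzhenko. For the same model we obtain eigenfunction delocalization, Wigner–Dyson level statistics and the Porter–Thomas law. The method combines a stochastic flow for the Dirichlet form of the diffusion propagator with Gaussian integration by parts. The disorder may decay as an arbitrarily small power of $L$, but fixed disorder is not covered.

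PACS numbers: 05.45.Mt, 72.15.Rn

---

The statistical theory of chaotic scattering starts by replacing the Hamiltonian $H$ of the closed system with a large random matrix [1,2]. When $M$ channels are opened, the levels move into the lower half-plane and become resonances, the poles of the scattering matrix. They are the eigenvalues of $H-i\Gamma$, where $\Gamma\ge0$ has rank $M$. For $H$ from the Gaussian unitary ensemble (GUE), Fyodorov and Khoruzhenko [3] found all their correlation functions. The interest of this solution rests on the expectation that it also describes systems with a local Hamiltonian.

The standard example is a disordered metallic grain, for which Efetov's nonlinear $\sigma$-model [4] gives a physical derivation of random matrix statistics. The closest rigorous results known to us are of three kinds:

(i) Finite-rank non-Hermitian deformations have been studied for Wigner matrices [5] and, in the $\sigma$-model approximation, for band matrices [6].

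(ii) Wigner–Dyson level statistics are known for band matrices of growing width [7], for random regular graphs [8], and for Schrödinger operators on a special sequence of long thin boxes [9].

(iii) For the Anderson model with small potential variance $t$, diffusion has been established up to lengths $t^{-1-c}$ with a small $c>0$ [10,11]. This is slightly beyond the mean free path $t^{-1}$.

These results do not reach the scale of individual resonances in a diffusive cube. The difficulty is that a sample of $N$ sites contains only $N$ random variables, all on the diagonal.

Our aim is to treat such a sample when its side is any fixed power, larger than one, of the mean free path. We first switch on the disorder continuously and show that the diffusion constant does not deteriorate. This controls the resolvent almost down to the level spacing. We then show that spatial averages of products of four eigenfunctions obey Wick's rule. Integration by parts in the $N$ site energies then gives the same identities as integration by parts in all entries of a Gaussian matrix, and these identities determine the resonance statistics.

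The flow along characteristics follows [7,12]. Matrix concentration inequalities were brought to the Anderson model in [11]. The limiting levels are identified by a theorem of Bourgade and Huang [13].

We work on $(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$ and $N=L^d$. Let

$$
H=H_0+V,\qquad H_{\rm eff}=H-i\sum_{p=1}^M\gamma_p\,e_{x_p}e_{x_p}^*, \tag{1}
$$

$$
(H_0u)(x)=\sum_{j=1}^d\big[e^{i\phi_j/L}u(x+\hat\jmath)+e^{-i\phi_j/L}u(x-\hat\jmath)\big]. \tag{2}
$$

The $V_x$ are independent centred Gaussians of variance $t=L^{-\alpha}$, with $0<\alpha<1$. The couplings $\gamma_p$ are positive, and the contacts $x_p$ are at mutual distances at least $L^\theta$ for some $\theta>0$. We put $\beta=1$ if $\phi=0$, and $\beta=2$ if $\phi\notin\pi\mathbb Z^d$; only these cases are considered. The energy $E\in(-2d,2d)$ is not an even integer. All of $d,\alpha,M,\gamma_p,\theta,\phi,E$ are fixed as $L\to\infty$.

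With $\epsilon(k)=2\sum_j\cos k_j$, set

$$
m=\int\frac{d^dk}{(2\pi)^d}\,\frac1{\epsilon(k)-E-i0},\qquad \nu=\operatorname{Im}m>0. \tag{3}
$$

Let $\lambda_j$ and $u_j$ be the eigenvalues and normalized eigenvectors of $h=N(H-E)$. The reaction matrix is $K_{pq}(\zeta)=(H-E-\zeta/N)^{-1}_{x_px_q}$.

The limit is built as follows. Let $\lambda_j^\infty$ be the bulk limit of the Gaussian ensemble, the $\mathrm{Sine}_\beta$ process, with density $\nu/\pi$. Let $S_\infty(\zeta)$ be the sum $\sum_j(\lambda^\infty_j-\zeta)^{-1}$, normalized by $S_\infty(i\infty)=i\nu$. Let $w_j$ be independent standard Gaussian vectors in $\mathbb R^M$ ($\beta=1$) or $\mathbb C^M$ ($\beta=2$), independent of the levels. Put

$$
K_\infty(\zeta)=\operatorname{Re}m+S_\infty(\zeta)+\sum_j\frac{w_jw_j^*-1}{\lambda_j^\infty-\zeta}. \tag{4}
$$

**Theorem.** *Under the assumptions above, the following hold as $L\to\infty$.*

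*(a) For all $c,D>0$, with probability at least $1-N^{-D}$ for large $L$, every eigenfunction of $H$ with energy in $[E-t,E+t]$ satisfies $\max_x|u_j(x)|^2\le N^{c-1}$.*

*(b) The levels $\lambda_j$, marked by the matrices $\big(Nu_j(x_p)\overline{u_j(x_q)}\big)_{p,q}$, converge in law to the $\lambda_j^\infty$ marked by $w_jw_j^*$. Jointly with them, $K$ converges to $K_\infty$, locally uniformly off the real axis.*

*(c) The eigenvalues of $N(H_{\rm eff}-E)$ converge in law, as a point process in $\mathbb C$, to the zeros of $\det(1-i\gamma K_\infty(\zeta))$, where $\gamma=\operatorname{diag}(\gamma_p)$. After multiplication by $|m|$, this is the limiting resonance process of the Gaussian ensemble of class $\beta$ with spectrum $[-2,2]$, at energy $-2\operatorname{Re}m/|m|$ and with couplings $|m|\gamma_p$.*

We need some notation. A vector $a\in\mathbb C^N$ is also regarded as a diagonal matrix. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $P_x=e_xe_x^*$ and $\partial_x=\partial/\partial V_x$. For matrices, Re and Im denote Hermitian parts. The sign $\lesssim$ allows a constant times a power of $\log N$. An event is *overwhelming* if its probability is $1-O(N^{-D})$ for every $D$.

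Let $G=(H-z)^{-1}$ and $\eta=\operatorname{Im}z>0$. Throughout, $G'$ stands for either $G$ or $G^T$, corresponding to the diffuson and the cooperon. It is the resolvent of $H_0'+V$, with $H_0'=H_0$ or $\bar H_0$, and it has the same diagonal as $G$. Define

$$
\begin{gathered}
\Theta_{xy}=\bar G_{xy}G'_{xy},\qquad Q_{xy}=G_{xy}G'_{yx},\\
J_a=H_0'a-aH_0,\qquad C_a=aG-G'a=G'J_aG,
\end{gathered}\tag{5}
$$

and the two Dirichlet forms

$$
\langle a,\mathcal La\rangle=\tfrac12\|C_a\|_2^2,\qquad \langle a,\Lambda a\rangle=\|J_a\|_2^2. \tag{6}
$$

The Ward identity $GG^*=G^*G=\operatorname{Im}G/\eta$ gives

$$
\mathcal L=\eta^{-1}\operatorname{diag}(\operatorname{Im}G)-\operatorname{Re}\Theta,\qquad
(\mathcal La)_x=\tfrac12(C_aG^*-G'^*C_a)_{xx}. \tag{7}
$$

The operator $\Lambda$ is the Fourier multiplier $8\sum_j\sin^2(q_j/2)$. Here $q\in2\pi\mathbb Z^d/L$ for the diffuson and $q\in(2\pi\mathbb Z^d-2\phi)/L$ for the cooperon. The two forms have the same kernel. It consists of the constants, except for the cooperon at $\beta=2$, where it is trivial. Let $\Pi$ project on this kernel. Inverses are taken on its orthogonal complement $\mathcal X$. Since $d\ge2$,

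$$
\|\Lambda^{-1}\|\le CN,\qquad \max_{x,y}|(\Lambda^{-1})_{xy}|\le C\log N. \tag{8}
$$

We begin with the clean sample. Put $\eta_*=\max(t,N^{-1/100})$.

**Lemma 1.** *There is $c_0>0$, with $\varepsilon:=N^{-c_0}\ge\eta_*$, such that for $V=0$, $|z-E|\le C\eta_*$ and $\eta\ge\nu t/2$,*

$$
|G_{xx}-m|\le\varepsilon,\qquad |G_{xy}|\le C(1+|x-y|)^{-c_0},\qquad \|Q\|\le\varepsilon/\eta, \tag{9}
$$

$$
(\eta^2\mathcal L)^{-1}\le\frac{1+\varepsilon}{\nu\eta}+\varepsilon\Lambda^{-1}. \tag{10}
$$

*Proof.* The function $\hat g(k)=(\epsilon(k)-z)^{-1}$ is analytic for $|\operatorname{Im}k|\le c\eta$, and $\eta L\ge cL^{1-\alpha}$. Momentum sums may therefore be replaced by integrals, with errors smaller than every power of $L$. For $e$ near $E$ the surfaces $\epsilon=e$ are regular. Let $\sigma_e$ be their coarea measures.

No nonzero function $f=\sum_j(a_j\cos k_j+b_j\sin k_j)$ vanishes on an open part of such a surface. Indeed, on that part $\nabla f$ is parallel to $\nabla\epsilon$, so $b_j\cot k_j-a_j$ does not depend on $j$. Freeze all variables except $k_i,k_j$, in such a way that $\cos k_i+\cos k_j\ne0$; for $d=2$ this holds because $e\ne0$. The resulting curve is connected and analytic, and it contains a point with $\sin k_i=0\neq\sin k_j$. Hence $b_i=0$ for every $i$. Then $f$ is a multiple of $\epsilon$, and $e\ne0$ forces $f=0$.

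By analyticity and compactness, for $f$ of unit norm some tangential derivative of bounded order is bounded below at each point. The elementary sublevel estimate then gives, uniformly in $f$ and $e$,

$$
\sigma_e\{|f|\le u\}\le Cu^c. \tag{11}
$$

Apply (11) to $f=(x_i\sin k_j-x_j\sin k_i)/|x|$, where $|x_i|$ is maximal and $j\ne i$. Outside the sublevel set, integrate by parts along the tangent field $\sin k_j\,\partial_{k_i}-\sin k_i\,\partial_{k_j}$. This gives $|\hat\sigma_e(x)|\le Cu^c+C/(u^2|x|)$, and hence a power decay in $|x|$. Since also $|\partial_e\hat\sigma_e(x)|\le C(1+|x|)$, the Cauchy integral in $e$ has a power decay as well. Momenta away from the Fermi surface contribute a smooth symbol. This proves the second bound in (9). The first follows from the smoothness of the density of states near $E$.

The function $\epsilon(k+q)-\epsilon(k)$ is of the above type, with norm comparable to $|q|$. Suppose that $|q|\ge\eta^{3/4}$. Then

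$$
\int|\hat g(k)\hat g(k+q)|\,dk\le C\eta^{c-1}.
$$

To see this, use Cauchy–Schwarz separately on two regions. Where one of the two energies is farther than $\eta^{7/8}$ from $\operatorname{Re}z$, the contribution is $O(\eta^{-15/16})$. On the remaining region, (11) applies with $u=C\eta^{1/8}$. This bounds the symbols of $Q$ and $\Theta$, and by (7) proves (9) and (10) for these $q$.

Now let $|q|\le\eta^{3/4}$. Write

$$
\hat g(k)\hat g(k+q)=\int_0^1\big[(1-u)\epsilon(k)+u\epsilon(k+q)-z\big]^{-2}du.
$$

The interpolated dispersions have uniformly smooth densities of states near $E$, so the symbol of $Q$ is bounded. The symbol of $\mathcal L$ is half the mean of $|\hat g(k+q)-\hat g(k)|^2$. Keep only the momenta with $|\epsilon(k)-\operatorname{Re}z|\le\eta$ and $|\epsilon(k+q)-\epsilon(k)|\ge c|q|$. By (11) they have measure at least $c\eta$, so

$$
\mathcal L(q)\ge\frac{c|q|^2}{\eta(\eta^2+|q|^2)}.
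$$

Thus $(\eta^2\mathcal L(q))^{-1}\le C\eta^{1/2}/|q|^2$, which proves (10). ∎

We now include the disorder. Let $\psi=N^{-\kappa}$. Call two sites *near* if their distance is at most $\psi^{-3/c_0}$, and let $n_0$ be the number of sites near a given one. Fix $\kappa_0>0$ so small that $n_0\varepsilon\le\psi^{20}$ whenever $\kappa\le\kappa_0$.

**Proposition 2.** *Let $0<\kappa\le\kappa_0$, and let the potential have any variance in $[t/2,t]$. With overwhelming probability, for all $z$ with $|\operatorname{Re}z-E|\le2\eta_*$ and $\psi^{-5/2}/(2N)\le\eta\le2\eta_*$,*

$$
|G_{xx}-m|\le2\psi,\qquad |G_{xy}|\le\psi+C(1+|x-y|)^{-c_0}, \tag{12}
$$

$$
\|Q\|\lesssim\frac\psi\eta,\qquad \operatorname{Re}\Theta\lesssim\frac\psi\eta+\varepsilon\Lambda^{-1}+\frac\Pi\eta. \tag{13}
$$

*Proof.* We write the proof for variance $t$. By a net argument it suffices to treat one $z$. Let $B_s$ be a diagonal matrix of independent Brownian motions, and put

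$$
z_s=z+(t-s)m,\qquad G_s=(H_0+B_s-z_s)^{-1},\qquad 0\le s\le t.
$$

In this proof $\eta=\operatorname{Im}z_s$, so that $\dot\eta=-\nu$. Itô's formula gives

$$
dG=-G\,dB\,G+G\Delta G\,ds,\qquad \Delta=\operatorname{diag}G-m, \tag{14}
$$

and the same equation holds for $G'$. Set $T_s=(\nu\eta)^{-1}+\varepsilon\Lambda^{-1}$. We stop the process when one of the bounds

$$
\max_{x,y}|(G_s-G_0)_{xy}|\le\psi,\qquad \|Q\|\le\psi^{1/2}/\eta,\qquad (\eta^2\mathcal L)^{-1}\le2T_s \tag{15}
$$

is about to fail, for either choice of $G'$. By Lemma 1 they hold strictly at $s=0$. We shall improve each of them.

We use the matrix martingale inequality [14] in the following form. If the *variance rate* $\|\sum_wA_wA_w^*\|+\|\sum_wA_w^*A_w\|$ has time integral at most a constant $\sigma^2$, then $\sup\|\sum_w\int A_w\,dB_w\|\le\sigma\log N$ overwhelmingly. It follows by applying Itô's formula to the trace of the exponential of the Hermitian dilation. Using it on time horizons at which $\eta$ is successively halved gives bounds in terms of the current $\eta$.

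Let $\mathsf G$ denote any of $G,G^*,G^T,\bar G$. Before the stopping time, $\max_x|\Delta_x|\le2\psi$. The entries of $\mathsf G$ are $O(1)$, and they are $O(\psi)$ between sites that are not near. Its rows and columns have norm $O(\eta^{-1/2})$. If $a$ is a row or column of one of these matrices, separating its near entries gives

$$
\|a\mathsf G\|^2\le C\psi^2/\eta^2+Cn_0/\eta\le C\psi^2/\eta^2. \tag{16}
$$

*First we improve the bound on $Q$.* The coefficient of $dB_w$ in $dQ$ is a sum of two matrices $a^w\mathsf Gb^w$, where $a^w$ and $b^w$ are $w$-th rows or columns of resolvents. We have (16), and $\sum_w|a^w_x|^2\le C/\eta$, with the same bound for $b^w$. So the variance rate is $O(\psi^2/\eta^3)$.

The Itô correction is $Q^2$. The terms containing $\Delta$ have absolute row and column sums $O(\psi/\eta^2)$, by Cauchy–Schwarz. Integrating, we obtain $\|Q\|\lesssim\psi/\eta$.

*Next we improve the bound on the Dirichlet form.* Diagonal matrices commute, so (14) gives

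$$
dC_a=-(C_a\,dB\,G+G'\,dB\,C_a)+(C_a\Delta G+G'\Delta C_a)\,ds.
$$

The terms with $\Delta$ change $\langle a,\mathcal La\rangle$ at a relative rate $O(\psi/\eta)$. The Itô correction $\frac12\sum_w\|C_aP_wG+G'P_wC_a\|_2^2$ equals

$$
\sum_w\frac{\operatorname{Im}G_{ww}}{2\eta}\big(\|C_ae_w\|^2+\|C_a^*e_w\|^2\big)
+\operatorname{Re}\sum_w\overline{(G'^*C_a)_{ww}}\,(C_aG^*)_{ww}.
$$

By (7) the last term is at least $-\|\mathcal La\|^2$. The first is at least $2(\nu-2\psi)\eta^{-1}\langle a,\mathcal La\rangle$, and its main part cancels against the derivative of $\eta^2$. Therefore

$$
\text{drift of }\eta^2\mathcal L\ \ge\ -C\psi\eta\,\mathcal L-\eta^2\mathcal L^2. \tag{17}
$$

The central point is that the noise is small relative to the form itself. On $\mathcal X$ put $Y_w=\mathcal L^{-1/2}(\partial_w\mathcal L)\mathcal L^{-1/2}$. We claim that

$$
\Big\|\sum_wY_w^2\Big\|\lesssim\psi^2/\eta. \tag{18}
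$$

Equivalently, $\sum_w\sup_b|\partial_w\langle b,\mathcal La\rangle|^2\lesssim\psi^2/\eta$, where $a,b\in\mathcal X$ are normalized by $\langle a,\mathcal La\rangle=\langle b,\mathcal Lb\rangle=1$.

Split $a=a_1+a_2$, with $a_1=(\nu\eta)^{-1}T_s^{-1}a$ and $a_2=\varepsilon\Lambda^{-1}T_s^{-1}a$. By (15),

$$
\nu\eta\|a_1\|^2+\varepsilon^{-1}\|J_{a_2}\|_2^2=\langle a,T_s^{-1}a\rangle\le2\eta^2.
$$

Together with (8), this gives

$$
\|a_1\|^2\le C\eta,\qquad \|J_{a_2}\|_2^2\le2\varepsilon\eta^2,\qquad \max_x|a_2(x)|^2\lesssim\varepsilon\eta^2. \tag{19}
$$

Split $b$ in the same way. For a given $w$, let $b''$ be the restriction of $b_1$ to the sites near $w$, and let $b'=b-b''$.

By (19), $\|b'\mathsf Ge_w\|\lesssim\psi\eta^{1/2}$ and $|b'_w|\lesssim\psi\eta$. Using the Ward identity, we deduce

$$
\|C_{b'}e_w\|+\|C_{b'}^*e_w\|\lesssim\psi\eta^{1/2},\qquad
\|C_{b'}G^*e_w\|+\|C_{b'}^*G'e_w\|\lesssim\psi\eta^{-1/2}.
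$$

Since $\partial_wC_a=-C_aP_wG-G'P_wC_a$, it follows that

$$
|\partial_w\langle b',\mathcal La\rangle|\lesssim
\psi\eta^{-1/2}\big(\|C_ae_w\|+\|C_a^*e_w\|\big)
+\psi\eta^{1/2}\big(\|C_aG^*e_w\|+\|C_a^*G'e_w\|\big).
$$

The sum over $w$ of the squares is $\lesssim\psi^2/\eta$, because $\|C_a\|_2^2=2$ and $\|G\|\le1/\eta$.

For $b''$ we have $|\partial_w\langle b'',\mathcal La\rangle|^2\le C\eta\sum_{x\text{ near }w}|\partial_w(\mathcal La)_x|^2$. Differentiating (7) expresses $\partial_w(\mathcal La)_x$ through the $(x,w)$ and $(w,x)$ entries of

$$
C_a/\eta,\qquad C_aG^*,\qquad G'^*C_a,
$$

with bounded coefficients. We need the sum of the squares of their entries over near pairs. If $D$ is diagonal or nearest-neighbour, and the rows of $U$ and $U'$ have norms at most $\varrho$ and $\varrho'$, Cauchy–Schwarz gives

$$
\sum_{x\text{ near }y}|(UDU')_{xy}|^2\le Cn_0\,\varrho^2\varrho'^2\|D\|_2^2.
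$$

For $a_2$, use $C_{a_2}=G'J_{a_2}G$ and (19). The sum is then at most $Cn_0\varepsilon/\eta^2$. For $a_1$, the same inequality bounds the contributions of $G'a_1G^*$ and $G'^*a_1G$ by $Cn_0/\eta$. In all other terms $a_1$ multiplies, from the outside, a matrix with entries $O(1/\eta)$, which gives $Cn_0/\eta$ again. So $b''$ contributes at most $Cn_0(1+\varepsilon/\eta)\le\psi^2/\eta$. This proves (18).

Let $\mathcal B=(\eta^2\mathcal L)^{-1}$. By (17), (18) and Itô's formula, its drift is at most $\eta^{-2}+C\psi\mathcal B/\eta$. Its martingale part is $-\sum_w\int\mathcal B^{1/2}Y_w\mathcal B^{1/2}dB_w$.

Fix a horizon $s_1$. Up to that time $\mathcal B\le2T_{s_1}$. After multiplication by $T_{s_1}^{-1/2}$ on both sides, the martingale therefore has variance rate $\lesssim\psi^2/\eta$, and so has norm $\lesssim\psi$. The integral of $\eta^{-2}$ is exactly $T_s-T_0$. With (10) we conclude that

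$$
\mathcal B_s\le(1+\delta)T_s,\qquad \delta\lesssim\psi. \tag{20}
$$

On $\mathcal X$ this implies $\mathcal L\ge(1+\delta)^{-1}(\nu/\eta-\nu^2\varepsilon\Lambda^{-1})$. By (7), the second bound in (13) holds up to the stopping time.

*Finally we improve the entrywise bound.* Take $G'=G$ and fix $x$. Let $r_y=|G_{xy}|^2$ for $y$ not near $x$, and $r_y=0$ otherwise. Put $R_x=\|r\|^2$. Initially $R_x\le C\psi^4/\eta$, and at all times $R_x\le C\psi^2/\eta$ and $\sum_yr_y\le C/\eta$.

The vector $(r_y\bar G_{xy})_y$ has norm $O(\psi^2\eta^{-1/2})$. By (16), the martingale part of $R_x$ therefore has variance rate $O(\psi^6/\eta^3)$. By Cauchy–Schwarz, the drift caused by $\Delta$ is $O(\psi^3/\eta^2)$. By (8) and (13), the Itô correction is at most

$$
6\langle r,\Theta r\rangle+\frac{Cn_0}\eta\lesssim\frac{\psi R_x}\eta+\frac{\varepsilon}{\eta^2}+\frac1{N\eta^3}+\frac{n_0}\eta\lesssim\frac{\psi^{5/2}}{\eta^2}.
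$$

Hence

$$
R_x\lesssim\psi^{5/2}/\eta. \tag{21}
$$

The martingale part of $G_{xy}$ has variance rate at most $C(R_xR_y)^{1/2}+Cn_0$. By (21), it is therefore $\lesssim\psi^{5/4}$.

The drift of the vector $\Delta$ is $Q\Delta$. The norm of $Q$ is $O(1/\eta)$ on $\ell^\infty$ and at most $\psi^{1/2}/\eta$ on $\ell^2$. By Riesz–Thorin it is at most $C\psi^{1/p}/\eta$ on $\ell^p$, and the time integral of this bound tends to zero. Gronwall's inequality in $\ell^p$, with $p=16/\kappa$, gives

$$
\max_x|\Delta_x|\lesssim N^{1/p}\psi^{5/4}=\psi^{19/16}.
$$

As $|(G\Delta G)_{xy}|\le C\max_w|\Delta_w|/\eta$, equation (14) now yields $|(G_s-G_0)_{xy}|\lesssim\psi^{19/16}$.

All three bounds in (15) have been improved. So the process overwhelmingly reaches time $t$, where (12) and (13) hold. ∎

Part (a) of the theorem follows. An eigenfunction of energy $e$ satisfies $|u_j(x)|^2\le\eta\operatorname{Im}G_{xx}(e+i\eta)$, and $\kappa$ may be taken arbitrarily small.

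We turn to individual eigenfunctions, chosen real if $\beta=1$. Introduce the matrix $X=V/t+2\operatorname{Re}m$ and the deviation from Wick's rule,

$$
\Xi_{ijkl}=\sum_x\overline{u_i(x)u_j(x)}\,u_k(x)u_l(x)-\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{\beta1}\delta_{ij}\delta_{kl}}N. \tag{22}
$$

Let $\|\Xi\|_{(n)}^2$ and $\|X\|_{(n)}^2$ be the sums of $|\Xi_{ijkl}|^2$ and of $|\langle u_i,Xu_j\rangle|^2$ over levels in $[-n,n]$. From now on $\psi=N^{-\kappa_0}$, $\mathsf y=\psi^{-5/2}$ and $n=\mathsf y^{1/10}$.

**Lemma 3.** *We have*

$$
\mathbb E\big(N^2\|\Xi\|_{(n)}^2+\|X\|_{(n)}^2\big)\lesssim1/n. \tag{23}
$$

*Proof.* We first work in the larger window $[-\mathsf y,\mathsf y]$. Take $z=E+i\eta$ with $\eta=\mathsf y/N$, and run the flow (14) from the time at which $\eta_s:=\operatorname{Im}z_s$ equals $\mathsf y^4/N$. Proposition 2 applies at each such time. All quantities are polynomially bounded, so its exceptional events do not affect expectations.

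Let $G_j$ be the resolvent at $z_s+i(2^j-1)\eta$, for $j\ge0$ with $2^j\eta\le\eta_*$. Each $G_j$ obeys (14), with its own $\Delta_j$. The weight

$$
W=\eta_*^{-1}+\sum_j\operatorname{Im}G_j
$$

satisfies $|G_j|\le CW$ for all $j$. Let $W'$ be formed from the $G_j'$. We claim that

$$
\operatorname{tr}(a^*WaW')\lesssim\psi\|a\|^2/\eta_s,\qquad a\in\mathcal X. \tag{24}
$$

Consider one term, and let $\eta'$ be the larger of its two heights. If $\eta'\ge\eta_s/\psi$, the term is at most $C\|a\|^2/\eta'$. Otherwise raise the smaller height to $\eta'$, at the cost of a factor at most $\eta'/\eta_s$. At equal heights,

$$
2\operatorname{tr}(a^*\operatorname{Im}G\,a\operatorname{Im}G')=\langle\bar a,\operatorname{Re}\Theta\,\bar a\rangle-\operatorname{Re}\langle a,Qa\rangle\lesssim\psi\|a\|^2/\eta',
$$

by (8), (13) and $\varepsilon N\le\psi/\eta'$. The terms containing $\eta_*^{-1}$ are at most $C\eta_*^{-2}\|a\|^2$, which is negligible. This proves (24).

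The numbers (22) are the components of a deterministic tensor,

$$
\Xi_{x_1x_2x_3x_4}=\mathbf 1_{x_1=x_2=x_3=x_4}-N^{-1}(\delta_{x_1x_3}\delta_{x_2x_4}+\delta_{x_1x_4}\delta_{x_2x_3}+\delta_{\beta1}\delta_{x_1x_2}\delta_{x_3x_4}).
$$

We follow $\Phi=\langle\Xi,(W\otimes W\otimes\bar W\otimes\bar W)\Xi\rangle$. At the starting time, (12) and the Ward identity give

$$
\Phi\le C\sum_{x,y}|W_{xy}|^4+CN^{-2}(\operatorname{tr}W^2)^2\lesssim N^2/\mathsf y^4.
$$

Since $\pm\operatorname{Im}(G_j\Delta_jG_j)\le2\psi\operatorname{Im}G_j/\eta_s$, the drift of $W$ contributes at most $C\psi\Phi/\eta_s$.

The Itô correction is a sum over pairs of tensor factors. The coefficient of $dB_w$ in $dW$ is a combination of $O(\log N)$ rank-one matrices $\mathsf GP_w\mathsf G$, with $\mathsf G\in\{G_j,G_j^*\}$. By Cauchy–Schwarz it suffices to bound $\sum_w\|\Xi_w\|^2$. Here $\Xi_w$ is the contraction of $\Xi$ with $\mathsf G_1e_w\otimes\mathsf G_2e_w$ in the chosen pair, a resolvent being conjugated if its factor carries $\bar W$. The norm includes the weights of the other two factors.

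Let $W_1,W_2$ be the weights of the chosen pair. Use the diffuson space $\mathcal X$ if $W_2=\bar W_1$, and the cooperon space otherwise. Split the function $w\mapsto\Xi_w$ into its component in $\mathcal X$ and a constant.

As $\mathsf G^*W^{-1}\mathsf G\le CW$, the Schur product theorem and (24) give

$$
\Big\|(W_1\otimes W_2)^{-1/2}\sum_wa_w\,\mathsf G_1e_w\otimes\mathsf G_2e_w\Big\|^2\lesssim\frac\psi{\eta_s}\|a\|^2,\qquad a\in\mathcal X.
$$

By duality, the component in $\mathcal X$ contributes $\lesssim\psi\Phi/\eta_s$.

The constant occurs only in the diffuson case. It contributes $1/N$ times the squared norm of the contraction of $\Xi$ with $Y=\mathsf G_1\mathsf G_2^T$, which is a product of two resolvents of one Hamiltonian. Up to conjugation, this contraction is the traceless diagonal matrix $(Y_{xx}-N^{-1}\operatorname{tr}Y)$, plus at most two terms $-Y/N$ or $-Y^T/N$.

The entries of that diagonal matrix are $O(\psi/\eta_s)$, by (12), the resolvent identity and Cauchy's estimate. So (24) bounds its squared weighted norm by $N\psi^3/\eta_s^3$, up to logarithms. The other terms have squared norm at most $N^{-2}\|W\|^2\|Y\|_2^2\lesssim N^{-1}\eta_s^{-5}$, which is smaller. Altogether,

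$$
\frac d{ds}\mathbb E\Phi\lesssim\frac\psi{\eta_s}\mathbb E\Phi+\frac{\psi^3}{\eta_s^3}.
$$

Thus $\mathbb E\Phi\lesssim\psi^3/\eta^2$ at time $t$. In the window we have $W\ge1/(2\eta)$, and therefore

$$
N^2\,\mathbb E\|\Xi\|_{(\mathsf y)}^2\lesssim\mathsf y^2\psi^3=\mathsf y^{4/5}. \tag{25}
$$

For $X$, put $\rho=\operatorname{Im}G(z)$ and $D_x=\partial_x+2\operatorname{Re}m$. Two Gaussian integrations by parts give

$$
\mathbb E\operatorname{tr}(\rho X\rho X)=t^{-1}\sum_x\mathbb E\rho_{xx}^2+\sum_{x,y}\mathbb E\,D_xD_y(\rho_{xy}\rho_{yx}).
$$

Let $U,U'\in\{G,G^*\}$ and $b_x=2\operatorname{Re}m-U_{xx}-U'_{xx}$. Then

$$
D_xD_y(U_{xy}U'_{yx})=(b_xb_y+U_{xy}U_{yx}+U'_{xy}U'_{yx})\,U_{xy}U'_{yx}.
$$

If $U'=U^*$, then $b_x=O(\psi)$. If $U'=U$, then $b_x$ is constant up to $O(\psi)$, and $|\operatorname{tr}G^2|\le N\|Q\|$. By (12), the quartic terms sum to $O(N\psi^2/\eta)$. The total is $\lesssim N/t+N\psi/\eta$, and so $\mathbb E\|X\|^2_{(\mathsf y)}\lesssim\mathsf y^{3/5}$.

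Both bounds are much smaller than the number of levels in the window. To use this at the fixed energy $E$, note that the spatial mean of $V$ is a Gaussian of variance $t/N$, independent of the rest of $V$. For every functional $Z\ge0$ and every real $u$ with $|u|\le\sqrt{t/N}$, comparison of Gaussian densities gives

$$
\mathbb EZ(V)\le\mathbb E[Z(V+u)+Z(V-u)].
$$

Take for $Z$ the quantity in (23), and average over $|u|\le\eta/2$. A given set of indices lies in the shifted small window for a fraction at most $2n/\mathsf y$ of the shifts. The change $u/t$ of $X$ is negligible, since $Nt\ge N^{1/2}$ and the window contains $O(\mathsf y)$ levels. We obtain the bound $n\,\mathsf y^{-1/5}=1/n$, up to logarithms. ∎

We can now convert derivatives in the potential into derivatives in all matrix entries. Put

$$
g(\zeta)=(h-\zeta)^{-1},\qquad S(\zeta)=\operatorname{tr}g(\zeta)-\operatorname{Re}m,\qquad v_p=\sqrt N\,e_{x_p},
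$$

so that $K_{pq}=v_p^*gv_q$. The sign $\prec$ will denote an overwhelming bound up to a factor $N^c$, for every $c>0$. Proposition 2 with arbitrarily small $\kappa$, the Ward identity and the monotonicity of $\eta\operatorname{Im}G_{xx}$ give

$$
N|g(\zeta)_{xy}|\prec D(\zeta):=1+|\operatorname{Im}\zeta|^{-1},\qquad|\zeta|\le n. \tag{26}
$$

Let $\ell=n^{1/10}$, and let $\chi\ge0$ be smooth, compactly supported and equal to one near zero. For a fixed non-real $\zeta$ define

$$
f(\lambda)=\frac{\chi(\lambda/\ell)}{\lambda-\zeta},\qquad
\varphi(\lambda)=\frac{\pi\chi(\lambda/\ell)}{\nu\ell\int\chi},\qquad
\Omega=\varphi(h)v_qv_p^*f(h).
$$

Take an almost analytic extension of $\chi$. The Cauchy–Pompeiu formula represents each of $f,\lambda f,\varphi,\lambda\varphi$ as $\int\omega(dw)/(\lambda-w)$, where $\omega$ is supported in $|w|\le C\ell$ and $\int D^{10}d|\omega|\le C\ell$.

For $f$ we have $\omega=\delta_\zeta+\omega'$ and $\int\omega=0$. The measure $\omega'$, like the measure for $\varphi$, has bounded total variation. The parts of these two measures with $|\operatorname{Im}w|\le\sqrt\ell$ are polynomially small, even with the weight $D^{10}$. On the remaining parts, (12) and the separation of the contacts give $S(w)=\pm i\nu+O(N^{-c})$ and $K(w)=\operatorname{Re}m\pm i\nu+O(N^{-c})$.

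Let $U_k$ be an orthonormal basis of the real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices. For a matrix function $A(h)$ put $\operatorname{div}A=\sum_k\partial_{U_k}\operatorname{tr}(U_kA)$.

**Lemma 4.** *Let $F$ be a polynomial in finitely many values of $S$ and of the entries of $K$, taken at non-real points. If $A=f(h)$ or $A=[h,\Omega]$, then, locally uniformly in these points and in $\zeta$,*

$$
\mathbb E\Big[\frac2\beta\operatorname{div}(FA)+2\operatorname{Re}m\,F\operatorname{tr}A\Big]=O(N^{-c}). \tag{27}
$$

*Proof.* Let each of $Y,Z$ have the form $g(w)$ or $g(w)v_qv_p^*g(w')$, with $|w|,|w'|\le C\ell$. We first show that

$$
N\sum_xY_{xx}Z_{xx}=\operatorname{tr}Y\operatorname{tr}Z+\operatorname{tr}YZ+\delta_{\beta1}\operatorname{tr}YZ^T+\text{error}. \tag{28}
$$

The error is $\prec n^{-1/5}+N\|\Xi\|_{(n)}$, times one factor $D$ for each resolvent. We suppress these factors. By (26), $N|Y_{xx}|\prec1$ and $\|Y\|_2\prec1$, and likewise for $Z$.

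Write $g(w)=g_{\rm in}+g_{\rm out}$, where $g_{\rm in}=\mathbf 1_{|h|\le n}\,[g(w)-g(i\sqrt n)]$. Then $|g_{\rm out}-g(i\sqrt n)|\le Cn^{-1/2}\operatorname{Im}g(in)$. Proposition 2 therefore gives

$$
N(g_{\rm out})_{xx}=m+O(n^{-1/5}),\qquad N|(g_{\rm out})_{xy}|\le C,\qquad \|g_{\rm out}\|_2+\|g_{\rm out}v_p\|\le Cn^{-1/4}.
$$

If $Y$ is replaced by $g_{\rm out}$, both sides of (28) equal $m\operatorname{tr}Z$ within the stated error. If $Y$ is of the second form and contains a factor $g_{\rm out}$, its trace norm is $\prec n^{-1/4}$, and every term is small. The same applies to $Z$. What remains is supported in the window $[-n,n]$. There the error is at most $N\|\Xi\|_{(n)}\|Y\|_2\|Z\|_2$, by (22). This proves (28).

Gaussian integration by parts gives

$$
\mathbb E\sum_x\partial_x(FA_{xx})=\mathbb E[F\operatorname{tr}XA]-2\operatorname{Re}m\,\mathbb E[F\operatorname{tr}A].
$$

The matrix $A$ is supported in the window, and $\|A\|_2\prec\ell$. So the term with $X$ is $O(N^{-c})$, by Lemma 3.

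Since $\partial_xh=NP_x$, the left-hand side is a superposition of sums of the form (28), of total weight $\prec\ell$. Squares $g^2$ are included by Cauchy's formula. Using (28) in each sum amounts to the replacement

$$
N\sum_xP_x\otimes P_x\ \longrightarrow\ \frac2\beta\sum_kU_k\otimes U_k+1\otimes1.
$$

By Lemma 3 the mean error is $O(N^{-c})$. The first term on the right produces $(2/\beta)\operatorname{div}(FA)$. The second produces $N^{-1}\sum_x\partial_x(F\operatorname{tr}A)$, whose mean is $\mathbb E[F\operatorname{tr}A\operatorname{tr}V]/(Nt)$. This is negligible, because $\operatorname{tr}V/(Nt)$ has variance $1/(Nt)$. ∎

It remains to solve (27). We write $S[\zeta,\zeta']=(S(\zeta)-S(\zeta'))/(\zeta-\zeta')$, and similarly for $K$. For a single resolvent,

$$
\frac2\beta\operatorname{div}g+2\operatorname{Re}m\operatorname{tr}g=|m|^2-(S^2+\nu^2)-\Big(\frac2\beta-1\Big)S'.
$$

Take $A=f(h)=\int\omega(dw)g(w)$ and $F=\prod_jS(\zeta_j)$. The constant $|m|^2$ integrates to zero, and $\omega'$ contributes $O(N^{-c})$ to the other terms. We obtain the loop equations

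$$
\mathbb E\Big[\Big(S(\zeta)^2+\nu^2+\big(\tfrac2\beta-1\big)S'(\zeta)\Big)\prod_jS(\zeta_j)
+\frac2\beta\sum_j\partial_{\zeta_j}S[\zeta,\zeta_j]\prod_{i\ne j}S(\zeta_i)\Big]=O(N^{-c}). \tag{29}
$$

They imply moment bounds, by the argument of Bourgade, Mody and Pain [15]. Let $\mathcal P=S(\zeta)^2+\nu^2$ and $b=\operatorname{Im}\zeta>0$, and take $F=\mathcal P^{k-1}\bar{\mathcal P}^k$. Since $|S'|\le|S|/b$ and $\operatorname{tr}|g|^3\le|S|/b^2$,

$$
\mathbb E|\mathcal P|^{2k}\le b^{-1}\,\mathbb E|\mathcal P|^{2k-1}|S|+8kb^{-2}\,\mathbb E|\mathcal P|^{2k-2}|S|^2+o(1).
$$

With $|S|^2\le|\mathcal P|+\nu^2$ this gives $\limsup\|\mathcal P\|_{L^{2k}}\le C(\sqrt k/b+k/b^2)$. Hence $S$ is tight, and its moments converge along convergent subsequences. As $|S-i\nu|\le|\mathcal P|/\nu$, every limit tends to $i\nu$ at $i\infty$.

We now use the theorem of Bourgade and Huang [13], for $\beta=1,2$ and after a change of scale. *Let $S$ be a random Herglotz function with finite moments, whose spectral measure is a sum of unit point masses, repetitions allowed. If it satisfies all equations (29) with right-hand side zero, at all non-real points, then its poles form the $\mathrm{Sine}_\beta$ process of density $\nu/\pi$.* Our limit points satisfy these hypotheses, and their value at $i\infty$ is known. Therefore $S\to S_\infty$, in law and in moments.

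Next take $A=[h,\Omega]$, which is traceless. For a constant generator $T$ of rotations, the field $[h,T]$ is divergence-free, and it differentiates $f(h)$ into $[f(h),T]$. Expand $\Omega$ in matrix units, and for $\beta=1$ keep its antisymmetric part. This gives

$$
\frac2\beta\operatorname{div}(FA)=F\big[\operatorname{tr}\varphi(h)\;v_p^*f(h)v_q-\operatorname{tr}f(h)\;v_p^*\varphi(h)v_q\big]+\partial_{[h,\,\Omega-\delta_{\beta1}\Omega^T]}F.
$$

The last derivative annihilates $S$. It sends $K_{p'q'}(\zeta')$ to $v_{p'}^*[g(\zeta'),\Omega-\delta_{\beta1}\Omega^T]v_{q'}$. By the representations of $f$ and $\varphi$, the following hold up to $O(N^{-c})$:

$$
\begin{gathered}
\operatorname{tr}\varphi(h)=1,\qquad v_p^*\varphi(h)v_q=\delta_{pq},\qquad v_p^*g(\zeta')\varphi(h)v_q=0,\\
v_p^*f(h)v_q-\delta_{pq}\operatorname{tr}f(h)=K_{pq}(\zeta)-\delta_{pq}\operatorname{tr}g(\zeta),\\
v_p^*f(h)g(\zeta')v_q=K_{pq}[\zeta,\zeta'].
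\end{gathered}
$$

So (27) becomes

$$
\begin{aligned}
&\mathbb E\big[\big(K_{pq}(\zeta)-\delta_{pq}(\operatorname{Re}m+S(\zeta))\big)F\big]\\
&\quad=\sum_{p',q',\zeta'}\mathbb E\Big[\frac{\partial F}{\partial K_{p'q'}(\zeta')}\Big(\delta_{qp'}K_{pq'}[\zeta,\zeta']+\delta_{\beta1}\delta_{qq'}K_{pp'}[\zeta,\zeta']\Big)\Big]+O(N^{-c}).
\end{aligned}\tag{30}
$$

The pair $(S_\infty,K_\infty)$ satisfies (30) exactly, by Gaussian integration by parts in the vectors $w_j$. Each use of (30) lowers the number of factors $K$ by one. By induction, all mixed moments of $(S,K)$ converge to those of $(S_\infty,K_\infty)$. The convergence is locally uniform, so Cauchy's formula takes care of coinciding arguments.

These moments determine the law. Indeed, the $L^k$ norm of $S_\infty(\zeta)$ is $O(\sqrt k)$ by the bound above. That of $K_\infty(\zeta)$ is then $O(k)$, by Bernstein's inequality applied to (4) at fixed levels. Thus $(S,K)\to(S_\infty,K_\infty)$ in law, locally uniformly off the real axis. The spectral measures of these Herglotz functions converge too. Since the limiting levels are simple, this proves part (b).

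To pass to the resonances, use

$$
\frac{\det[N(H_{\rm eff}-E)-\zeta]}{\det(h-\zeta)}=\det(1-i\gamma K(\zeta)).
$$

Realize the convergence in (b) almost surely, and take a disc whose boundary avoids the limiting levels. Multiply the right-hand side by $\prod(\lambda_j-\zeta)$, taken over the levels in the disc. The result is analytic in the disc, and its zeros there are the resonances. It converges uniformly on the boundary, hence inside. The limit is not identically zero, since $1-i\gamma K_\infty$ is invertible at real points other than the levels. Hurwitz's theorem gives the convergence in (c).

The argument from (27) onwards also applies to the Gaussian ensembles. For them, (27) is the usual integration by parts, and the local semicircle law [16] replaces (12). There $m$ is the Stieltjes transform of the semicircle, which equals our $m/|m|$ at the energy $-2\operatorname{Re}m/|m|$. Multiplying levels and spectral parameter in (4) by $|m|$ identifies the two limits. The theorem is proved.

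For broken time-reversal invariance we can now insert the solution of the GUE problem [3], which we quote without rederiving it; see also [2]. Put $\mathsf g_p=\frac12(\gamma_p|m|^2+\gamma_p^{-1})$. Let $\mathcal F$ be the probability density of a sum of independent exponential variables with rates $2\mathsf g_1,\dots,2\mathsf g_M$. The limiting resonances of the disordered sample have $k$-point functions $\det[\mathcal K(\zeta_i,\zeta_j)]_{i,j=1}^k$ in the lower half-plane, with

$$
\mathcal K(\zeta,\zeta')=\sqrt{\mathcal F(|\operatorname{Im}\zeta|)\,\mathcal F(|\operatorname{Im}\zeta'|)}\int_{-\nu}^{\nu}\frac{d\tau}{2\pi}\,e^{i\tau(\zeta-\bar\zeta')}\prod_{p=1}^M\Big(1-\frac\tau{\mathsf g_p}\Big). \tag{31}
$$

The dimension and the band structure enter only through the number $m$. The exponent $\alpha$ and the size of the flux do not enter at all.

To summarize, we have derived the random matrix statistics of resonances from a nearest-neighbour Hamiltonian in the diffusive regime, for Gaussian disorder that vanishes as a power of the sample size. The main step is the relative noise bound (18), which carries diffusion from the mean free time almost to the Heisenberg time. The small parameter absorbs powers of $\log N$ throughout, and for this reason the proof does not extend as it stands to fixed disorder in $d\ge3$.

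---

[1] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.

[3] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83**, 65 (1999).

[4] K. B. Efetov, Adv. Phys. **32**, 53 (1983).

[5] G. Dubach and L. Erdős, *Dynamics of a rank-one perturbation of a Hermitian matrix*, Electron. Commun. Probab. **28** (2023).

[6] M. Shcherbina and T. Shcherbina, *Finite-rank complex deformations of random band matrices: sigma-model approximation*, arXiv:2112.04455.

[7] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718; L. Erdős and V. Riabov, *The zigzag strategy for random band matrices*, arXiv:2506.06441.

[8] OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint (2026).

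[9] B. Valkó and B. Virág, Trans. Amer. Math. Soc. **366**, 3709 (2014).

[10] L. Erdős, M. Salmhofer and H.-T. Yau, Ann. Henri Poincaré **8**, 621 (2007).

[11] A. Black, R. Drogin and F. Hernández, *Self-consistent equations and quantum diffusion for the Anderson model*, preprint (2025).

[12] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019).

[13] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.

[14] J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).

[15] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[16] L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).
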